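\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\Y}{\mathcal Y}

\title{Sharp Power Guarantees for Reference-Null Calibrated Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference-null calibration replaces Ville's boundary $1/\alpha$ by a simulated quantile of the null path maximum. Its power has been measured against Ville's rule. We ask how it compares with the best test of the same level, and determine the worst-case ratio over all test martingales and horizons. The ratio is $0$ for Ville's boundary and $1/2$ for the exact null quantile. Finite reference banks do better than the exact quantile: for $\alpha\le1/10$, every bank of $B$ paths with $\alpha(B+1)$ an integer has a ratio strictly above $1/2$. For small $\alpha$ the best bank has only $2/\alpha-1$ paths, and its ratio is about $0.604$. An explicit random choice of the quantile raises the ratio to $1-1/e$, and no method of choosing a constant boundary can exceed this value. These results follow from a characterization of the attainable power curves by one logarithmic integral inequality. The constants remain sharp for likelihood ratios of i.i.d.\ observations as $\alpha\to0$. The guarantees also hold for delay-discounted power and apply to restart mixtures of conformal martingales.
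\end{abstract}

\noindent\textbf{Keywords:} e-processes; reference-null calibration; Neyman--Pearson lemma; prophet inequalities; Monte Carlo tests; conformal martingales.

\section{Introduction}

A sequential test must decide whether the evidence seen so far justifies rejection, without knowing what later observations will show. A test martingale $(M_t)$ records this evidence, and Ville's inequality permits rejection as soon as $M_t\ge1/\alpha$. Over a finite horizon $T$, this rule usually has size below $\alpha$. \citet{ding2026} recover the unused error probability by simulating $B$ null paths and taking an order statistic of their maxima as the boundary. They study the resulting gains in power and delay over Ville's rule.

Spending the whole error probability does not ensure that it is spent well. A test martingale is the likelihood ratio of an implied alternative \citep{shafer2021}. The most powerful test against that alternative ranks paths by $M_T$, whereas the calibrated rule ranks them by $\max_{t\le T}M_t$. We ask how much power this difference can cost, and how the cost depends on the reference bank.

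Recent work addresses neighbouring questions. \citet{delapena2026} give exact identities for the size and power of a threshold test, and \citet{forre2026} bounds the type-II error of test supermartingales. \citet{ramdasmanole2026} and \citet{ramdas2026} study randomized versions of Ville's rule. Other authors change the process, in order to remove overshoot \citep{fischer2026}, to reproduce a fixed-sample test at the horizon \citep{koning2025}, or to optimize a reward for early rejection \citep{clerico2026}. We keep the process fixed. We know of no earlier result giving the worst-case fraction of the optimal power retained by a calibrated threshold.

Our arguments draw on three older sources. The proof of the factor $1/2$ adapts the threshold argument of \citet{samuelcahn1984} for prophet inequalities. The factor $1-1/e$ also occurs in that literature, where it comes from random arrival order \citep{ehsani2018}; here the order is fixed. Our extremal martingales end either at zero or at their running maximum, as in the embedding of \citet{perkins1986}, and for martingales our characterization is related to the description by \citet{rogers1993} of the joint law of the maximum and the terminal value. Finally, a Monte Carlo test is an exact test at a Beta-distributed level, and its power increases with the simulation size when the power curve is concave \citep{hope1968,jockel1986}. \citet{cha2026} show that discreteness can break this monotonicity in permutation tests. Our result concerns the worst case over all processes, and it holds with exact size and random tie-breaking.

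The paper makes three contributions.
\begin{enumerate}
\item We characterize the normalized power curves of threshold tests (Theorem~\ref{thm:curves}). This turns the worst-case analysis of any calibration scheme into a one-dimensional variational problem.
\item We solve this problem for the exact quantile, for the best randomized boundary, and for finite reference banks (Theorems~\ref{thm:half}, \ref{thm:random} and~\ref{thm:bank}). Table~\ref{tab} lists the constants.
\item We show that the main constants are already sharp for i.i.d.\ observations, and we obtain constant-factor optimality for conformal restart mixtures under a reward for short delay.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Worst-case power as a fraction of the optimal level-$\alpha$ power.}
\label{tab}
\begin{tabular}{ll}
\toprule
Boundary & Worst-case fraction\\
\midrule
Ville's boundary & $0$\\
Exact null quantile & $1/2$\\
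Bank of $k/\alpha-1$ paths, $\alpha\le1/10$ & in $(1/2,\ 1/2+1/(4\sqrt k)]$\\
Bank of $1/\alpha-1$ paths, $\alpha\to0$ & in $(0.586,\ 0.589)$\\
Bank of $2/\alpha-1$ paths, $\alpha\to0$ & $0.6038\ldots$\\
Best randomized boundary, $\alpha\le2/5$ & $1-1/e=0.6321\ldots$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:curves} introduces the benchmark and characterizes the power curves. Section~\ref{sec:random} treats randomized boundaries and finite banks. Section~\ref{sec:app} considers i.i.d.\ data and conformal martingales, and Section~\ref{sec:concl} discusses limitations. Proofs are in the Appendix.

\section{Power Guarantees for Calibrated Thresholds}
\label{sec:curves}

\subsection{Benchmark and calibrated rules}

Let $(Z_t)_{0\le t\le T}$ be a nonnegative supermartingale under $P_0$, with $Z_0=1$. Auxiliary randomness is independent of the data and available at time zero. A sequential test is a stopping time $\sigma\in\{0,\ldots,T,\infty\}$, and its size is $P_0(\sigma\le T)$. Define
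\[
\Pow(\sigma):=\E_0[Z_\sigma;\sigma\le T],
\qquad
\beta_\alpha:=\sup\{\Pow(\sigma):P_0(\sigma\le T)\le\alpha\}.
\]
Then $\alpha\le\beta_\alpha\le1$. Two cases are of main interest.

If $Z=M$ is a martingale and $dP_1=M_T\,dP_0$, then $\Pow(\sigma)=P_1(\sigma\le T)$. Thus $\beta_\alpha$ is the power of the Neyman--Pearson test based on all $T$ observations.

If $Z_t=M_t/g_t$ with deterministic $1=g_0\le\cdots\le g_T$, then $\Pow(\sigma)=\E_1[1/g_\sigma;\sigma\le T]$. This is power discounted for delay. Thresholding $Z$ is then the rule of \citet{ding2026} with boundary template $g$.

Put $S_t:=\max_{r\le t}Z_r$, let $\xi\sim\mathrm{Unif}(0,1)$ be auxiliary, and set
\[
V_t:=\bigl[P_0(S_T>z)+\xi P_0(S_T=z)\bigr]_{z=S_t},
\qquad
\nu(v):=\inf\{t\le T:V_t\le v\}.
\]
The process $V_t$ is nonincreasing, and $V_T$ is uniform under $P_0$. Hence $\nu(v)$ is the constant-threshold test of size exactly $v$, with ties broken at random. Its \emph{power curve} is
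\[
\Psi(v):=\Pow(\nu(v)),\qquad 0\le v\le1 .
\]
We call $\nu(\alpha)$ the \emph{oracle threshold}. If $U\in[0,1]$ is independent of $(Z,\xi)$, then $\nu(U)$ has size $\E U$ and power $\E\Psi(U)$. For a martingale, every rule that draws a constant boundary and a tie-breaking probability independently of the monitored path has this size and power, with $U$ its conditional size.

Reference-null calibration is of this form. Take $B$ independent null copies $(S_T^{(b)},\xi_b)$ of $(S_T,\xi)$. Say that reference $b$ is \emph{ahead} at time $t$ if $S_T^{(b)}>S_t$, or if $S_T^{(b)}=S_t$ and $\xi_b<\xi$. The \emph{rank-$k$ rule} rejects as soon as fewer than $k$ references are ahead. For $k=\lfloor\alpha(B+1)\rfloor$, this is Algorithm~1 of \citet{ding2026} with random tie-breaking. The reference values $V_T^{(b)}$ are independent uniforms, and almost surely $b$ is ahead exactly when $V_T^{(b)}<V_t$. For $1\le k\le B$, the rank-$k$ rule is therefore
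\begin{equation}\label{eq:beta}
\nu(U),\qquad U\sim\mathrm{Beta}(k,B+1-k).
\end{equation}

\subsection{The oracle threshold}

\begin{theorem}[Half of the optimal power]\label{thm:half}
For every $Z$ and all $\alpha,v\in(0,1)$,
\[
\Psi(v)\ge\frac{v}{v+\alpha}\,\beta_\alpha .
\]
In particular, $\Psi(\alpha)\ge\beta_\alpha/2$. For each $\alpha\le1/2$, the factor $1/2$ cannot be improved, even for martingales with $T=2$.
\end{theorem}

\begin{remark}
Ville's rule has no such guarantee. Let $T=1$, and let $M_1$ equal $p/\alpha$ with probability $\alpha/p$ and zero otherwise, where $\alpha<p<1$. Then $\beta_\alpha=p$, but Ville's rule never rejects. Neither does strict crossing of the null quantile, which is why we break ties at random.
\end{remark}

\subsection{Attainable power curves}

Theorem~\ref{thm:half} treats each level separately. A random level depends on the whole curve $\Psi$, and one process cannot be least favourable at all levels at once. The next theorem gives the exact joint constraint.

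Let $\Y_\alpha$ be the set of functions $y:(0,\infty)\to(0,1]$ such that $y$ is nondecreasing, $y(x)/x$ is nonincreasing, $y=1$ on $[1/\alpha,\infty)$, and
\begin{equation}\label{eq:budget}
\int_0^\infty\log\frac1{y(x)}\,dx\le1 .
\end{equation}
Such functions are locally Lipschitz on $(0,\infty)$. We put $y(0):=0$.

\begin{theorem}[Characterization of power curves]\label{thm:curves}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $Z$, the function $\Psi$ is nondecreasing, $\Psi(v)/v$ is nonincreasing, and
\begin{equation}\label{eq:log}
\int_0^1\Bigl(\log\frac{\beta_\alpha}{\Psi(v)}\Bigr)_+dv\le\alpha .
\end{equation}
Thus $x\mapsto\min\{1,\Psi(\alpha x)/\beta_\alpha\}$, extended by one beyond $1/\alpha$, belongs to $\Y_\alpha$.
\item[(b)] For every $y\in\Y_\alpha$, there is a sequence of finite-horizon test martingales along which $\beta_\alpha\to1$ and $\Psi(\alpha x)\to y(x)$ for all $x\in(0,1/\alpha]$.
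\end{enumerate}
Consequently, for every random variable $X$ with values in $[0,1/\alpha]$,
\begin{equation}\label{eq:var}
\inf_{T,Z}\frac{\E\Psi(\alpha X)}{\beta_\alpha}=\inf_{y\in\Y_\alpha}\E y(X),
\end{equation}
and the infimum is unchanged if $Z$ is restricted to martingales.
\end{theorem}

\begin{remark}
The following curves give equality in \eqref{eq:budget} and will be the extremal ones:
\begin{equation}\label{eq:ext}
y_s(x):=\min\Bigl\{1,\frac{\max\{x,s\}}{s+1}\Bigr\}\quad(s>0),
\qquad
y_\star(x):=\min\Bigl\{1,\frac1e+\Bigl(1-\frac2e\Bigr)x\Bigr\}.
\end{equation}
They belong to $\Y_\alpha$ when $s+1\le1/\alpha$ and when $\alpha\le2/5$, respectively. The oracle threshold is hurt most by $y_1$, for which $y_1(1)=1/2$. This curve has a convex corner at $x=1$, so a small mean-preserving perturbation of the level increases the power.
\end{remark}

\section{Randomized Thresholds and Finite Reference Banks}
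\label{sec:random}

\subsection{The optimal randomization}

Let $\zeta\sim\mathrm{Unif}(0,1)$ be auxiliary, and define
\[
X_\star:=\frac{e^\zeta-1}{e-2},\qquad\text{so that }\E X_\star=1 .
\]

\begin{theorem}[Optimal randomized threshold]\label{thm:random}
Let $\alpha\le2/5$.
\begin{enumerate}
\item[(a)] For every $Z$, the test $\nu(\alpha X_\star)$ has size $\alpha$ and power at least $(1-1/e)\beta_\alpha$.
\item[(b)] For every $\eta>0$, there is a test martingale with $\beta_\alpha\ge1-\eta$ for which every test $\nu(U)$ of size at most $\alpha$ has power at most $1-1/e+\eta$.
\end{enumerate}
\end{theorem}

In (b), the law of $U$ may be chosen with full knowledge of the martingale. The bound therefore covers every way of computing a constant boundary from reference data. Part (a) can be implemented without knowing the null quantiles.

\begin{proposition}[Calibration with a random rank]\label{prop:rank}
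Let $\alpha\le2/5$ and $K:=\lfloor\alpha(B+1)X_\star+\zeta'\rfloor$, where $\zeta'$ is a further independent uniform variable. The rank-$K$ rule has size $\alpha$ and power at least
\[
\Bigl(1-\frac1e-\frac{1.2}{\sqrt{\alpha(B+1)}}\Bigr)\beta_\alpha .
\]
\end{proposition}

\subsection{Finite reference banks}

By \eqref{eq:beta}, an ordinary reference bank already randomizes the level. Let $\alpha=k/(B+1)$ and $X:=U/\alpha$, with $U$ as in \eqref{eq:beta}. Write $\Gamma_{k,B}$ for the worst-case ratio \eqref{eq:var}.

\begin{theorem}[Finite banks beat the oracle threshold]\label{thm:bank}
Let $k\ge1$ and $\alpha=k/(B+1)\le1/10$.
\begin{enumerate}
\item[(a)] We have $\dfrac12<\Gamma_{k,B}\le\dfrac12+\dfrac1{4\sqrt k}$.
\item[(b)] If $k\ge3$, the equation
\begin{equation}\label{eq:s}
\mathbb P(X\le s)=\E[X;\,s<X\le s+1]
\end{equation}
has a solution $s>0$, and $\Gamma_{k,B}=\E y_s(X)=1-\mathbb P(s<X\le s+1)$.
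\item[(c)] The limit $\Gamma_k:=\lim_{B\to\infty}\Gamma_{k,B}$ exists, and $\Gamma_2>0.6>\Gamma_k$ for every $k\ne2$. The value $\Gamma_2$ is given by the formula in (b), with $X$ a Gamma variable of shape and rate $2$. Also, $0.586<\Gamma_1<0.589$.
\end{enumerate}
Hence, for all sufficiently large integers $1/\alpha$, the worst-case ratio of the rank-$\lfloor\alpha(B+1)\rfloor$ rule is maximized over all bank sizes by $B=2/\alpha-1$.
\end{theorem}

\begin{remark}
Numerically, the limiting equation for $k=2$ gives $s\approx0.807$ and $\Gamma_2\approx0.6038$. For the banks $B=499$ and $B=4999$ used by \citet{ding2026} at $\alpha=0.05$, part (a) shows that the ratio is at most $0.55$ and $0.516$.

These are worst-case comparisons. If $\Psi$ is concave, Jensen's inequality favours the oracle threshold over every random level. A Neyman--Pearson power curve is always concave, but the power curve of a path maximum need not be. The randomness of a small bank protects against this possibility.
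\end{remark}

\section{Applications to Likelihood Ratios and Conformal Martingales}
\label{sec:app}

\subsection{Sharpness for i.i.d.\ observations}

The martingales in Theorem~\ref{thm:curves}(b) choose their bets according to the current wealth. One might expect better constants for the truncated one-sided sequential probability ratio test, in which the same bet is repeated on i.i.d.\ data. At small levels there is no improvement.

\begin{theorem}[I.i.d.\ extremal problems]\label{thm:iid}
Let $y$ be one of the curves in \eqref{eq:ext}, and let $\eta>0$. For every sufficiently small $\alpha$, there are two laws for a single observation and a horizon $T$ such that the likelihood ratio of $T$ i.i.d.\ observations satisfies
\[
\beta_\alpha=1,\qquad \Psi(\alpha x)\le y(x)+\eta\quad\text{for all }x\in(0,1/\alpha].
\]
Consequently, the constants $1/2$, $1-1/e$ and $\Gamma_k$ for $k\ge2$ are sharp within this class as $\alpha\to0$.
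\end{theorem}

\subsection{Restart mixtures and detection delay}

Under exchangeability, the smoothed conformal $p$-values $p_1,\ldots,p_T$ are independent and uniform \citep{vovk2005}; let $P_0$ be their law. For each candidate change point $\tau<T$, let $M^{(\tau)}$ be a conformal test martingale equal to one up to time $\tau$, and put $dQ_\tau=M_T^{(\tau)}dP_0$.

If $M^{(\tau)}$ is the oracle conformal likelihood ratio of \citet{ding2026}, then $Q_\tau$ is the true law of the $p$-values under the change. If it is their restarted Krichevsky--Trofimov process, then $Q_\tau$ is the working model in which the bin probabilities after $\tau$ have a Dirichlet$(1/2,\ldots,1/2)$ prior.

Let $(\pi_\tau)$ be probability weights, and let $w\ge0$ be nonincreasing with $w(0)=1$. Define the detection reward and the discounted restart mixture by
\[
\mathcal R(\sigma):=\sum_\tau\pi_\tau\E_{Q_\tau}[w(\sigma-\tau);\,\tau<\sigma\le T],
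\qquad
Z_t:=\sum_\tau\pi_\tau\,w\bigl((t-\tau)_+\bigr)M_t^{(\tau)} .
\]
The choice $w\equiv1$ gives the usual restart mixture.

\begin{corollary}[Constant-factor optimality of restart mixtures]\label{cor}
Let $\mathcal R^\star$ be the supremum of $\mathcal R$ over all detectors based on the $p$-values whose false-alarm probability by time $T$ is at most $\alpha$. Let $\nu$ be the oracle threshold, the rank-$k$ rule of Theorem~\ref{thm:bank}, or the test of Theorem~\ref{thm:random}(a), applied to $Z$. Then
\[
\mathcal R(\nu)\ge\gamma\,\mathcal R^\star-\alpha,
\]
with $\gamma=1/2$, $\Gamma_{k,B}$ and $1-1/e$, respectively.
\end{corollary}

\begin{remark}
For continuous scores, the $p$-values determine all ranks. The benchmark therefore includes every rank-based detector, and the corollary needs no separation condition on the two distributions.

The discounting is needed when delay matters. Let $M_1=1/(2\alpha)$ with probability $2\alpha$ and zero otherwise, where $\alpha<1/2$, and let $M_2$ be $2M_1$ or zero with equal probabilities. The oracle threshold on $M$ rejects only at time two. If $g_1=1$, its discounted power is $1/g_2$, whereas the optimum is at least $1/2$. The guarantee holds for the template that matches the discount, and it can fail by any factor for the constant template.
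\end{remark}

\section{Conclusion}
\label{sec:concl}

Calibrating the path maximum gives a guarantee that Ville's boundary lacks: a fixed fraction of the optimal power, for every process and horizon. That fraction is $1/2$ for the exact quantile, is larger for finite reference banks, and is at most $1-1/e$ for any choice of constant boundary.

The guarantees concern the alternative implied by the process and do not cover misspecified alternatives. They average over the reference bank, as does the size guarantee. Our extremal examples for randomized rules have growing horizons, and the i.i.d.\ examples also have vanishing levels. The sharp constants for a fixed horizon, and for i.i.d.\ data at a fixed level, remain open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:half}}

We first record two facts. For $v\in(0,1)$,
\begin{equation}\label{eq:before}
Z_t\le\Psi(v)/v\quad\text{whenever } t\le T\text{ and }t<\nu(v),
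\end{equation}
and for $v\in(0,1]$ and every test $\sigma$,
\begin{equation}\label{eq:after}
\E_0[Z_\sigma;\,\nu(v)\le\sigma\le T]\le\Psi(v).
\end{equation}
Inequality \eqref{eq:after} is optional sampling at the bounded times $\nu(v)\wedge\sigma\wedge T$ and $\sigma\wedge T$.

For \eqref{eq:before}, let $c:=\inf\{z\ge0:P_0(S_T>z)\le v\}$, so that $P_0(S_T>c)\le v$. If $V_t\le v$, then $S_t\ge c$. Since $V_t$ changes only when $S_t$ does, we have $Z_{\nu(v)}=S_{\nu(v)}\ge c$ on $\{\nu(v)\le T\}$. Hence $\Psi(v)\ge vc$. Conversely, $S_t>c$ implies $V_t\le P_0(S_T>c)\le v$. Thus $Z_t\le c\le\Psi(v)/v$ before time $\nu(v)$.

If $\sigma$ has size at most $\alpha$, the two facts give $\Pow(\sigma)\le\Psi(v)+\alpha\Psi(v)/v$. This proves the lower bound.

For sharpness, fix $\varepsilon\in(0,1)$ and let $M_1$ take each of the values $m_\pm=(1\pm\varepsilon)/(2\alpha)$ with probability $\alpha$, and zero otherwise. From $m_+$, the process moves to $m_+/\varepsilon$ with probability $\varepsilon$ and to zero otherwise. From the other values it does not move. The oracle threshold rejects exactly when $M_1=m_+$, so $\Psi(\alpha)=(1+\varepsilon)/2$. Since $P_0(M_2>0)=\alpha(1+\varepsilon)$, rejecting with probability $1/(1+\varepsilon)$ on this event shows that $\beta_\alpha\ge1/(1+\varepsilon)$. Let $\varepsilon\to0$. \qed

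\subsection{Proof of Theorem~\ref{thm:curves}}

\emph{Part (a).} Let $0<v<v'\le1$. Since $\nu(v')\le\nu(v)$, inequality \eqref{eq:after} at level $v'$ with $\sigma=\nu(v)$ gives $\Psi(v)\le\Psi(v')$. On $\{\nu(v)\le T\}$ we have $Z_{\nu(v')}\le S_{\nu(v)}=Z_{\nu(v)}$. The event $\{\nu(v')\le T<\nu(v)\}$ has probability $v'-v$, and \eqref{eq:before} applies on it. Therefore
\[
\Psi(v')\le\Psi(v)+(v'-v)\Psi(v)/v=v'\Psi(v)/v .
\]
It follows that $\Psi$ is continuous on $(0,1]$ and that $\Psi(v)\ge v\Psi(1)=v$. Moreover, $\chi(v):=v/\Psi(v)$ is nondecreasing.

Let $\sigma$ have size at most $\alpha$ and power $p>0$. On $\{\sigma\le T\}$, put $W:=V_\sigma$, which is almost surely positive. For $v<W$ we have $\sigma<\nu(v)$. Letting $v\uparrow W$ in \eqref{eq:before} gives $Z_\sigma\chi(W)\le1$. Define a measure of total mass $p$ on $(0,1]$ by
\[
\mu(A):=\E_0[Z_\sigma;\,\sigma\le T,\ W\in A],
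\]
and let $q(u):=\inf\{v:\mu((0,v])\ge u\}$ for $0<u<p$. Then
\[
\alpha\ge P_0(\sigma\le T)\ge\int\chi\,d\mu=\int_0^p\chi(q(u))\,du .
\]
By \eqref{eq:after}, $\mu((0,v])\le\Psi(v)$, so $\Psi(q(u))\ge u$. Let $\ell(u)$ be the length of the interval $\{v\in(0,1]:\Psi(v)<u\}$. Then $q(u)\ge\ell(u)$. If $\ell(u)>0$, continuity gives $\Psi(\ell(u))=u$. In either case $\chi(q(u))\ge\ell(u)/u$. By Tonelli's theorem,
\[
\alpha\ge\int_0^p\frac{\ell(u)}u\,du=\int_0^1\Bigl(\log\frac p{\Psi(v)}\Bigr)_+dv .
\]
Letting $p\uparrow\beta_\alpha$ proves \eqref{eq:log}. The last assertion follows by rescaling, since $\Psi(1)=1\ge\beta_\alpha$.

\medskip
\emph{Part (b).} For $N\ge2$ and $1\le j\le N$, set
\[
v_j:=\frac jN,\qquad \psi_j:=\frac1N+\Bigl(1-\frac1N\Bigr)y(v_j/\alpha),\qquad c_j:=\frac{\psi_j}{v_j}.
\]
The $\psi_j$ are nondecreasing and $c_1>\cdots>c_N=1$. Start $M$ at $c_N$. After arriving at $c_j$ with $j\ge2$, it
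\begin{itemize}
\item moves to $c_{j-1}$ with probability $v_{j-1}/v_j$;
\item stays at $c_j$ forever with probability $1-\psi_{j-1}/\psi_j$;
\item is absorbed at zero with the remaining probability, which is nonnegative because $c_{j-1}>c_j$.
\end{itemize}
The value $c_1$ is absorbing, and $T=N-1$. The mean after a step from $c_j$ is $\psi_{j-1}/v_j+(\psi_j-\psi_{j-1})/v_j=c_j$, so $M$ is a martingale.

It reaches $c_j$ with null probability $v_j$ and without overshoot. Thus $\Psi(v_j)=v_jc_j=\psi_j$, and tie-breaking makes $\Psi$ the linear interpolation of these values and $\Psi(0)=0$. Hence $\Psi(\alpha x)\to y(x)$ as $N\to\infty$.

Put $z_j:=\log(1/\psi_j)$, so that $z_N=0$ and $z_1\le\log N$. Summation by parts and \eqref{eq:budget} give
\begin{align*}
P_0(M_T>0)&=v_1+\sum_{j=2}^Nv_j\Bigl(1-\frac{\psi_{j-1}}{\psi_j}\Bigr)
\le v_1+\sum_{j=2}^Nv_j(z_{j-1}-z_j)\\
&=\frac{1+z_1}N+\frac1N\sum_{j=1}^Nz_j\le\frac{1+\log N}N+\alpha .
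\end{align*}
The event $\{M_T>0\}$ has $P_1$-probability one. Rejecting on it, with randomization if its size exceeds $\alpha$, shows that $\beta_\alpha\to1$.

Finally, \eqref{eq:var} follows from (a), (b) and dominated convergence. \qed

\subsection{Proofs of Theorem~\ref{thm:random} and Proposition~\ref{prop:rank}}

Put $b:=1-2/e$ and $x_\star:=(e-1)/(e-2)<5/2$. The variable $X_\star$ has density $b/y_\star$ on $(0,x_\star)$, and
\[
\int_0^{x_\star}\log\frac1{y_\star}\,dx=\frac1b\int_{1/e}^1\log\frac1u\,du=1 .
\]
For $y\in\Y_\alpha$, the inequality $u\ge1+\log u$ and \eqref{eq:budget} give
\[
\E y(X_\star)=b\int_0^{x_\star}\frac y{y_\star}\,dx
\ge b\int_0^{x_\star}(1+\log y-\log y_\star)\,dx\ge bx_\star=1-\frac1e .
\]
Together with \eqref{eq:var}, this proves (a).

For (b), apply the preceding construction to $y_\star$. All interpolation points lie below the line $v\mapsto1/N+1/e+bv/\alpha$, and hence so does $\Psi$. If $\E U\le\alpha$, then $\E\Psi(U)\le1/N+1-1/e$. Take $N$ large.

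For the proposition, let $n=B+1$ and $u=\alpha X_\star$. The rule is $\nu(U)$, where $U$ is the $K$th smallest of $B$ independent uniforms, with $U=0$ if $K=0$ and $U=1$ if $K=n$. We have
\[
\E[U\mid K]=K/n,\quad\operatorname{Var}(U\mid K)\le K/n^2,\quad
\E[K\mid u]=nu,\quad\operatorname{Var}(K\mid u)\le nu .
\]
Thus $\E[U\mid u]=u$, which gives size $\alpha$, and $\operatorname{Var}(U\mid u)\le2u/n$. For $y\in\Y_\alpha$, the two monotonicity properties imply $y(U/\alpha)\ge y(X_\star)-(1-U/u)_+$. Furthermore,
\[
\E[(1-U/u)_+\mid u]=\frac{\E[|U-u|\mid u]}{2u}\le\frac1{\sqrt{2nu}} .
\]
Since $X_\star\ge\zeta/(e-2)$, we have $\E X_\star^{-1/2}\le2\sqrt{e-2}$. The expected loss is at most $\sqrt{2(e-2)/(\alpha n)}<1.2/\sqrt{\alpha n}$. \qed

\subsection{Proof of Theorem~\ref{thm:bank}}

Let $X$ be either the scaled Beta variable of the theorem or its limit, a Gamma variable with shape and rate $k$. In both cases $\E X=1$, $\operatorname{Var}X\le1/k$, and the density $f$ is log-concave. Write $F$ for the distribution function and $h(s):=\E(X-s)_+$. Then
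\begin{equation}\label{eq:ys}
\E y_s(X)=\frac{s+h(s)-h(s+1)}{s+1},\qquad h(1)=\tfrac12\E|X-1|\le\frac1{2\sqrt k}.
\end{equation}
Taking $s=1$ proves the upper bound in (a).

For $k\ge2$, both $f$ and $xf(x)$ are strictly unimodal and $f(0)=0$. The function $\varphi(x):=xf(x)-F(x)$ has derivative $xf'(x)$. Therefore $\{\varphi\ge0\}$ is an interval starting at zero, and $F(x)/x$ is nondecreasing on it.

\begin{lemma}[Optimality of $y_s$]\label{lem:cert}
Let $k\ge2$. Suppose that $s>0$ solves \eqref{eq:s}, that $\varphi(s)\ge0$, and that $s+1\le1/\alpha$. Then
\[
\min_{y\in\Y_\alpha}\E y(X)=\E y_s(X)=F(s)+1-F(s+1).
\]
\end{lemma}

\begin{proof}
Put $\lambda:=F(s)/(s+1)$ and $G(x):=\int_0^x(y_sf-\lambda)$. We determine the sign of $G$.

On $(0,s]$, we have $(s+1)G(x)=sF(x)-xF(s)\le0$, and $G(s)=0$. On $[s,s+1]$, we have $(s+1)G'(x)=xf(x)-F(s)$. This function is strictly unimodal, is nonnegative at $s$, and has integral zero by \eqref{eq:s}. It is therefore first nonnegative and then negative. Hence $G\ge0$ on $[s,s+1]$ and $G(s+1)=0$. The point $s+1$ lies past the mode of $xf(x)$, so $f$ is nonincreasing from there on. Thus $G'=f-\lambda<0$ and $G\le0$ beyond $s+1$.

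For $y\in\Y_\alpha$, let $\delta:=\log y-\log y_s$. Since $0\le(\log y)'\le1/x$ almost everywhere, we have $\delta'\le0$ on $(s,s+1)$ and $\delta'\ge0$ elsewhere. So $G\delta'\le0$. Also $\int\delta\ge0$ by \eqref{eq:budget}. Using $y\ge y_s(1+\delta)$ and integrating by parts,
\[
\E y(X)-\E y_s(X)\ge\int y_sf\delta=\lambda\int\delta-\int G\delta'\ge0 .
\]
The boundary terms vanish because $\delta=0$ on $[1/\alpha,\infty)$, while $G(x)=O(x)$ and $\delta(x)=O(\log(1/x))$ at zero. Finally, $G(s+1)=0$ gives $\E y_s(X)=\lambda(s+1)+1-F(s+1)$.
\end{proof}

\emph{The case $k\ge3$.} Let $\Delta(s):=F(s)-\int_s^{s+1}xf(x)\,dx$. Then $\Delta(0)<0$. Markov's inequality gives $\Delta(s)\ge1-(1+\E X^2)/s$, which is positive for $s\ge3$. Thus \eqref{eq:s} has a solution, and every solution is below $3$.

The mode of $xf(x)$ is $\widehat x=k/(\alpha B)$. If $s\ge\widehat x$, then \eqref{eq:s} gives $F(s)\le sf(s)$ directly. If $s<\widehat x$, it suffices to show that $\varphi(\widehat x)\ge0$. For $N\sim\mathrm{Bin}(B,k/B)$,
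\[
\widehat xf(\widehat x)=k\,\mathbb P(N=k),\qquad F(\widehat x)=\mathbb P(N\ge k).
\]
For $j\ge k$ we have $\mathbb P(N=j+1)\le\frac k{j+1}\mathbb P(N=j)$. Therefore
\[
\frac{\mathbb P(N\ge k)}{\mathbb P(N=k)}
\le1+\frac k{k+1}\sum_{i\ge0}\Bigl(\frac k{k+2}\Bigr)^i
=1+\frac{k(k+2)}{2(k+1)}\le k .
\]
Lemma~\ref{lem:cert} now proves (b).

Tail integrals of log-concave functions are log-concave, so $h$ is log-concave, with $h(0)=1$. Hence $h(s+1)\le h(s)h(1)\le h(s)/2$. Since $h(s)>1-s$, formula \eqref{eq:ys} gives $\Gamma_{k,B}>1/2$.

\medskip
\emph{The case $k=2$.} Let $m:=\sup_xF(x)/x$. The function $z=\log(1/y)$ is nonincreasing, so integrating over its level sets gives $\E z(X)\le m\int z\le m$. By Jensen's inequality, $\E y(X)\ge e^{-m}$.

Put $n=B+1\ge20$ and $u=2x/n$, and let $N\sim\mathrm{Bin}(B,u)$ and $N'\sim\mathrm{Bin}(B-1,u)$. Then
\begin{align*}
\frac{F(x)}x&\le\frac{2\,\mathbb P(N\ge2)}{Bu}
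=2\,\E\frac{\mathbf 1\{N'\ge1\}}{N'+1}\\
&\le\frac{2+\mathbb P(N'=1)-2\,\mathbb P(N'=0)}3
=\frac{2+(1-u)^{n-3}(nu-2)}3 .
\end{align*}
The last expression is largest at $u=3/n$, and $(1-3/n)^{n-3}$ decreases in $n$. Thus $m\le(2+0.85^{17})/3<0.69<\log2$, and $\Gamma_{2,B}>1/2$.

\medskip
\emph{The case $k=1$.} Now $f$ is nonincreasing. Fix $r$ with $\lambda:=f(r)>0$. On $(0,r]$ we have $yf\ge\lambda\{1+\log(f/\lambda)+\log y\}$. On $(r,\infty)$ we have $yf\ge f+f\log y\ge f+\lambda\log y$. Hence
\begin{equation}\label{eq:k1}
\E y(X)\ge\lambda(r-1)+\lambda\int_0^r\log\frac f\lambda\,dx+1-F(r).
\end{equation}
Take $r=1$. Then $\lambda=1-F(1)=(B/(B+1))^B>1/e$. Since $B\ge9$, the integral is
\[
(B-1)\int_0^1\log(1+t/B)\,dt\ge\frac{B-1}{2(B+1)}\ge0.4 .
\]
Thus $\Gamma_{1,B}\ge1.4/e>1/2$, which completes (a).

\medskip
\emph{Part (c).} By Scheff\'e's lemma, the scaled Beta law converges in total variation to the Gamma law. The classes $\Y_\alpha$ increase as $\alpha$ decreases. Hence $\Gamma_k$ exists and is the infimum of $\E y(X)$ over their union, with $X$ Gamma. For $k\ge3$, part (b) also gives $\Gamma_k=\inf_s\E y_s(X)$.

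Using \eqref{eq:ys} with $s=1/2$ for $k=1$, and with $s=1$ otherwise,
\begin{align*}
\Gamma_1&\le\tfrac23\bigl(\tfrac12+e^{-1/2}-e^{-3/2}\bigr)<0.589,\\
\Gamma_3&\le\tfrac12\bigl(1+\tfrac92e^{-3}-11e^{-6}\bigr)<0.599,\\
\Gamma_k&\le\tfrac12\bigl(1+k^ke^{-k}/k!\bigr)\le\tfrac12\bigl(1+(2\pi k)^{-1/2}\bigr)<0.6\qquad(k\ge4).
\end{align*}
Inequality \eqref{eq:k1} with $r=\sqrt2$ gives $\Gamma_1\ge(1+\sqrt2)e^{-\sqrt2}>0.586$.

For $k=2$, we have $h(s)=(1+s)e^{-2s}$ and
\[
\Delta(s)=1-2(1+s)^2e^{-2s}+(5+6s+2s^2)e^{-2s-2},
\qquad
\varphi(s)=(1+2s+4s^2)e^{-2s}-1 .
\]
Here $\Delta(0.8)<-0.005$, $\Delta(0.81)>0.002$ and $\varphi(0.81)>0.03$. Lemma~\ref{lem:cert} therefore applies at some $s\in(0.8,0.81)$. The numerator in \eqref{eq:ys} equals $\E\min\{\max\{X,s\},s+1\}$ and is nondecreasing in $s$. Consequently,
\[
\Gamma_2\ge\frac{0.8+h(0.8)-h(1.8)}{1.81}>\frac{1.0869}{1.81}>0.6 .
\]

For the last assertion, let $1/\alpha$ be an integer. The rule with $k=0$ never rejects. For fixed $k\ge1$, the level $U$ decreases stochastically in $B$, so only the sizes $B=k/\alpha-1$ need be compared. Part (a) bounds their ratios by $0.595$ for $k\ge7$, and the limits in (c) settle $k\le6$. \qed

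\subsection{Proof of Theorem~\ref{thm:iid}}

We use the theorem of \citet{goldie1967} and \citet{steutel1967} that every mixture of exponential distributions is infinitely divisible. Let $Y$ be such a mixture, with finite mean $\mu$ and survival function $H$. Put
\[
m:=\E e^{-Y},\qquad D:=\log(m/\alpha),\qquad T:=\lceil D^2\rceil,\qquad d:=D/T .
\]
As $\alpha\to0$, we have $D\to\infty$ and $d\to0$.

Under $P_1$, let the observations be $O_i=d+Y_i$, where the $Y_i\ge0$ are i.i.d.\ and $Y_1+\cdots+Y_T$ has the law of $Y$. Under $P_0$, give each observation the law $e^{-o}P_1(O_1\in do)$ on $[d,\infty)$, and put the remaining mass at $-\infty$. The likelihood ratio is $M_t=e^{L_t}$, where $L_t=O_1+\cdots+O_t$. Since $P_0(M_T>0)=e^{-D}m=\alpha$, we have $\beta_\alpha=1$.

Fix $r\ge0$, and let $\kappa$ be the first time at which $L_t\ge D+r$. The walk increases under $P_1$, so this threshold test has power $H(r)$. An overshoot larger than $2d$ requires
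\[
L_{i-1}\in(D+r+d-Y_i,\ D+r)\quad\text{for some }i\le T .
\]
Apply a union bound over $i$. In each term, $Y_i$ may be replaced by a single copy $Y'$ independent of the walk. The points $L_0,L_1,\ldots$ are at least $d$ apart, so at most $Y'/d$ of them lie in the resulting interval. The overshoot therefore exceeds $2d$ with probability at most $\E Y'/d=\mu/D$. It follows that
\[
P_0(\kappa\le T)=\E_1[e^{-L_\kappa};\kappa\le T]\ge\frac\alpha m\,e^{-r-2d}\Bigl(H(r)-\frac\mu D\Bigr).
\]
Let $x(r):=e^{-r}H(r)/m$, which decreases continuously from $1/m$ to zero. Define $y_Y(x(r)):=H(r)$, and $y_Y:=1$ on $[1/m,\infty)$. If $x<x(r)$, then the size above exceeds $\alpha x$ for small $\alpha$, so $\Psi(\alpha x)\le H(r)$. By continuity,
\begin{equation}\label{eq:limsup}
\limsup_{\alpha\to0}\Psi(\alpha x)\le y_Y(x)\qquad(x>0).
\end{equation}

It remains to choose $Y$. For $y_\star$, let $a=1/e$ and
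\[
H(r)=\sum_{j\ge0}a(1-a)^je^{-(j+\varepsilon)r}=\frac{ae^{-\varepsilon r}}{1-(1-a)e^{-r}} .
\]
Then $H(r)\le a+(1-a)e^{-r}H(r)$, so $y_Y(x)\le a+(1-a)mx$. As $\varepsilon\to0$,
\[
m=1-\int_0^\infty e^{-r}H(r)\,dr\longrightarrow\frac{e-2}{e-1},
\qquad (1-a)m\longrightarrow1-\frac2e .
\]
For $y_s$, let $p=s/(s+1)$ and $H(r)=pe^{-\varepsilon r}+(1-p)e^{-r/\varepsilon}$. Then $m\to1/(s+1)$. Separating the cases $r\ge\sqrt\varepsilon$ and $r<\sqrt\varepsilon$ gives
\[
y_Y(x)\le\max\bigl\{p+e^{-1/\sqrt\varepsilon},\ e^{\sqrt\varepsilon}mx\bigr\}.
\]
In both cases $y_Y\le1$, and $y_Y\le y+\eta/2$ on $(0,\infty)$ for small $\varepsilon$. The function $\Psi$ is monotone, and $y$ is uniformly continuous on $(0,\infty)$ and eventually equal to one. Applying \eqref{eq:limsup} on a finite grid therefore gives the uniform bound.

The three sharpness statements follow by taking $y_1$, taking $y_\star$ with its affine upper bound, and minimizing $\E y_s(X)$ over $s$. \qed

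\subsection{Proof of Corollary~\ref{cor}}

Each term of $Z$ is a nonnegative martingale times a deterministic nonincreasing factor. Thus $Z$ is a supermartingale with $Z_0=1$. Since $Q_\tau$ agrees with $P_0$ up to time $\tau$, a change of measure gives
\[
\Pow(\sigma)=\mathcal R(\sigma)+\sum_\tau\pi_\tau P_0(\sigma\le\tau).
\]
For a test of size at most $\alpha$, the last sum lies in $[0,\alpha]$. Hence $\mathcal R(\nu)\ge\gamma\beta_\alpha-\alpha\ge\gamma\mathcal R^\star-\alpha$. \qed

\end{document}
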